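\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,{\rm d}}

\title{Benchmark priors of finite-state tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

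\begin{document}
\maketitle

\begin{abstract}
A benchmark for exchangeable binary testing is selected from a stream of players with i.i.d.\ uniform marks. The referee has finitely many states, retains one player at a time, sees only the results of pairwise games, may randomise with arbitrary real probabilities, and stops almost surely. We determine all priors which arise in this way. Their densities are positive solutions of linear differential equations with polynomial coefficients. The exact condition is that all solutions of the minimal equation be analytic in \((0,1)\), and that the endpoints be at worst regular singular, with exponents obeying explicit constraints of Perron--Frobenius type. Every Beta and every Topp--Leone prior qualifies. The number of players can be given an exponential tail if and only if the solutions are analytic at the endpoints as well. A referee who retains two players can produce a density which satisfies no such equation.
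\end{abstract}

\section{Introduction}\label{sec:intro}

In Bayes's essay \cite{Bayes} the unknown chance of success is the position of a ball thrown first, and a trial succeeds when a later ball comes to rest on a given side of it. Gnedin \cite{Gnedin} recently turned this device into a source of priors. A group of \(k\) players receives i.i.d.\ uniform marks, a procedure using only the ranks selects one of them as the benchmark, and newcomers play against him. Their wins and losses are exchangeable, and the de Finetti measure is the law of the benchmark's mark \(X\). The priors obtainable from groups of fixed size are precisely the polynomial densities without zeros in \((0,1)\) (\cite{Gnedin}, Section~4). This leaves out several priors studied in the same paper, among them the Beta and Topp--Leone laws with non-integer parameters and the products of uniform variables.

It has been known since von Neumann \cite{vN} that a random number of comparisons of uniform variables can give a transcendental law. His method was developed by Forsythe \cite{Forsythe} and Monahan \cite{Monahan}, and by Flajolet, Pelletier and Soria \cite{FPS}, who obtain many special functions by composing simple devices. These works supply constructions. Exact descriptions of what a finite automaton can simulate are known in other settings. If it converts fair bits into binary digits, its smooth distribution functions are certain polynomials \cite{KY,KR}. If it converts a \(p\)-coin into an \(f(p)\)-coin, the possible \(f:(0,1)\to(0,1)\) are the rational functions over \(\mathbb Q\) \cite{MP}, although the multivariate analogue fails \cite{PS}. The absorption times of finite Markov chains were characterised by O'Cinneide \cite{OC}.

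We ask which benchmarks can be selected by a challenge tournament. One player holds the title, each newcomer plays a single game against the holder, and a referee with finitely many states decides who stays and when to stop. For instance, let every holder be declared the benchmark with probability \(\frac12\), and otherwise be replaced by the first newcomer who beats him. Then \(X\) is a product of a geometric number of uniforms, with density
\[
\sum_{k\ge0}2^{-k-1}\frac{(-\log x)^k}{k!}=\frac1{2\sqrt x}.
\]
After \(A\) wins and \(B\) losses against this benchmark, the next player wins with probability \((A+\frac12)/(A+B+\frac32)\). No group of fixed size yields this rule.

Theorem~\ref{thm:main} gives a necessary and sufficient condition for a density to arise from such a tournament, when the referee may use arbitrary real probabilities and must stop almost surely. The density has to be positive on \((0,1)\) and holonomic, that is, a solution of a linear differential equation with polynomial coefficients. The remaining conditions concern \emph{all} solutions of its minimal equation. They must be analytic in \((0,1)\), and at each endpoint they must have Frobenius expansions whose exponents lie in a region determined by the leading term of the density. Thus, up to normalisation, \(x^{-1/2}\cos x\) is attainable and \(x^{-1/2}\sin x\) is not, while \(2+x\cos(\omega\log x)\) is attainable exactly for \(|\omega|<1\). We know of no earlier characterisation for a finite-state sampler which stores a continuous variable and uses it only in comparisons.

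It is not hard to derive a differential system from a tournament. The work lies in the converse, since the coefficients of a given equation may be large and of either sign, whereas a referee has only probabilities to work with. We first change the unknowns so that the coefficients become small enough, and represent the solution as a difference of two attainable functions. The negative part is then removed, using the fact that the late stage of a tournament is again a tournament and has small mass.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:hol} states the characterisation. Necessity is proved in Section~\ref{sec:nec}, and sufficiency in Sections~\ref{sec:signed} and~\ref{sec:suff}. Section~\ref{sec:time} identifies the priors attainable with an exponentially bounded number of players. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:gen} shows that a second retained player destroys holonomicity.

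\section{The tournament model}\label{sec:model}

\subsection{Ranks and prediction}

Players arrive with i.i.d.\ \(\mathrm U[0,1]\) marks, and the smaller mark wins a game. The first player is installed as the holder, and the state of the referee is drawn from a law \(\alpha\) on a finite set. With a probability depending on the state, the referee stops. Otherwise the next player plays against the holder. The referee then draws a new state, together with the decision which of the two players is to be the holder, from a law depending only on the old state and the result of the game. The other player never returns.

\begin{definition}
Such a procedure is a \emph{tournament} if the number \(T\) of players used is almost surely finite. The mark \(X\) of the last holder is the benchmark, and its density is a \emph{tournament prior}.
\end{definition}

Let \(R\) be the rank of the benchmark among the \(T\) players. The event \(\{T=k,R=r\}\) is independent of the ordered marks of the first \(k\) players. Hence the density exists and equals
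\begin{equation}\label{eq:ranks}
f=\sum_{k\ge1}f_k,\qquad f_k(x)=\sum_{r=1}^k\mathbb P[T=k,R=r]\;k\binom{k-1}{r-1}x^{r-1}(1-x)^{k-r}.
\end{equation}
The updating rules of \cite{Gnedin} therefore carry over: subsequent tests against the benchmark follow a P\'olya urn with the random initial composition \((R,T+1-R)\).

Let \(\cC\) be the set of nonnegative multiples of tournament priors. It is convenient to let the referee \emph{abort} a run, which means installing the next player regardless of the result and starting afresh. If a run almost surely stops or aborts, the defective density of the mark at stopping belongs to \(\cC\).

\subsection{The chain of holders}

Let \(\cO\) be the ring of real rational functions without poles in \([0,1]\). Let \(\cO_+\) consist of zero and of those elements which are positive on \((0,1)\). We write \(\one\) for a column of ones.

A \emph{chain of holders} is specified by a law \(\alpha\) on a finite set \(S\), square matrices \(W,L\) and a column \(q\). The entries of \(W\), \(L\), \(q\) and \(\one-(W+L)\one-q\) are required to lie in \(\cO_+\). The chain starts from \((s,x)\), with \(s\) drawn from \(\alpha\) and \(x\) uniform. From \((s,x)\) it passes to state \(t\) and a uniform mark in \((0,x)\) with probability \(W_{st}(x)\), and to state \(t\) and a uniform mark in \((x,1)\) with probability \(L_{st}(x)\). It stops with probability \(q_s(x)\), and otherwise aborts.

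Let \(h_s(x)\dd x\) be the expected number of visits to \((s,{\rm d}x)\). If the chain has finite expected length, the row \(h\) is integrable and satisfies
\begin{equation}\label{eq:int}
h(x)=\alpha+\int_x^1h(y)W(y)\frac{{\rm d}y}{y}+\int_0^xh(y)L(y)\frac{{\rm d}y}{1-y}.
\end{equation}
It is then a solution, analytic on \((0,1)\), of the system
\begin{equation}\label{eq:ode}
x(1-x)h'=h\,\bigl(xL-(1-x)W\bigr),
\end{equation}
and the mark at stopping has the possibly defective density \(hq\).

For a tournament, let \(S\) be the set of states in which a holder is installed with positive probability. If \(s\in S\), then for some \(m\) the \(m\)th player is installed in state \(s\) with positive probability. As in \eqref{eq:ranks}, on this event his mark has a density bounded below by
\begin{equation}\label{eq:lower}
c\,x^m(1-x)^m,\qquad c>0.
\end{equation}

\begin{lemma}\label{lem:chain}
The successive holders of a tournament, with the states at their installation, form a chain of holders on \(S\) which never aborts. Conversely, \(hq\in\cC\) for every chain of holders of finite expected length.
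\end{lemma}

\begin{proof}
Both directions follow the arguments of Mossel and Peres \cite{MP}. While a holder with mark \(x\) stays, the referee performs a finite Markov chain. Its transition probabilities are affine in \(x\), and their pattern of zeros is the same for all \(x\in(0,1)\). By Cramer's rule, the probabilities of the different endings of this spell are rational. Each is bounded, and is either zero or positive throughout \((0,1)\), so it lies in \(\cO_+\). They sum to one by \eqref{eq:lower} and the finiteness of \(T\). The mark of a new holder is uniform on \((0,x)\) or on \((x,1)\), because only the result of his game has been seen.

Conversely, write the nonzero probabilities of the options in a given state as \(P_i/\sum_lP_l\), where the polynomials \(P_i\) are positive on \((0,1)\) and their sum is positive on \([0,1]\). By Bernstein's theorem on positive polynomials, \(P_i=\sum_kc_{ik}x^k(1-x)^{n-k}\) with \(c_{ik}\ge0\), for \(n\) large. Rescale so that \(\sum_ic_{ik}\le1\) for each \(k\). The referee keeps the holder for a block of \(n\) games. If the block consists of \(k\) wins followed by \(n-k\) losses, option \(i\) is chosen with probability \(c_{ik}\). If no option is chosen, another block is played. A move is carried out by waiting for the first newcomer who wins, or loses, as required.
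\end{proof}

Note that the number of blocks has a geometric tail, uniformly in \(x\).

\begin{proposition}\label{prop:finite}
For the chain of a tournament, \(W(0)\) and \(L(1)\) have spectral radius less than one, and the expected length is finite.
\end{proposition}

\begin{proof}
Suppose the substochastic matrix \(W(0)\) has spectral radius one. Then it is stochastic on some nonempty \(S'\subset S\). From \((s,x)\) with \(s\in S'\), the chain makes a \(W\)-move into \(S'\) with probability at least \(1-Cx\). Each such move halves the mark on average, so the probability of ever doing anything else is at most \(\sum_{k\ge0}C2^{-k}x=2Cx\). By \eqref{eq:lower} this contradicts \(T<\infty\). The case of \(L(1)\) is symmetric.

Extend the chain to \(S\times[0,1]\), reading the uniform law on a degenerate interval as a point mass. The probability of stopping within \(k\) steps is continuous in the starting point and increases with \(k\). For \(x\in(0,1)\) it is eventually positive, since from every \(s\in S\) a state with \(q_t\ne0\) can be reached along nonzero entries of \(W+L\). The same holds for \(x=0\) and \(x=1\), since by the first part the chain then stops or enters \((0,1)\). By compactness, for some \(k\) this probability is bounded away from zero.
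\end{proof}

In particular, a tournament prior \(f=hq\) is analytic and positive on \((0,1)\).

\subsection{Operations on priors}

Throughout we write \(\tau=\log(1/x)\) and \(\partial=-x\,{\rm d}/{\rm d}x={\rm d}/{\rm d}\tau\).

\begin{lemma}\label{lem:ops}
\begin{enumerate}[label=(\alph*)]
\item \(\cC\) is a convex cone which contains \(1\) and is closed under multiplication by \(\cO_+\).
\item If \(f\in\cC\), then \(\int_0^xf\) and \(\int_x^1f\) belong to \(\cC\).
\item If \(f\in\cC\) and \(\varepsilon>0\), there is a polynomial \(P\) with \(f-P\in\cC\) and \(\int_0^1(f-P)<\varepsilon\).
\item Let \(N\) be a constant nonnegative matrix of spectral radius less than one, and let \(\sigma\) be a row of elements of \(\cC\). If \(\partial H=HN+\sigma\) on \((0,1)\) and \(H(1-)=0\), then the entries of \(H\) belong to \(\cC\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The referee may choose at random between two tournaments. He may also accept the benchmark with probability proportional to a given element of \(\cO_+\), using blocks of games, and abort otherwise.

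(b) Play one more game. Select the newcomer if he loses (respectively, wins), and abort otherwise.

(c) Count the players up to \(k\), and abort if the original referee stops with \(T\le k\). This removes the polynomial \(f_1+\dots+f_k\) from \eqref{eq:ranks} and leaves the mass \(\mathbb P[T>k]\).

(d) Put \(v=(I-N)^{-1}\one\). Replacing \(H_t,\sigma_t,N_{st}\) by \(H_tv_t,\sigma_tv_t,N_{st}v_t/v_s\), we may assume that the row sums of \(N\) are less than one. If \(\sigma=0\) then \(H=0\), so we may also assume \(\sum_t\int\sigma_t=1\). Choose a phase \(t\) with probability \(\int\sigma_t\), run a tournament with prior proportional to \(\sigma_t\), and replace its benchmark by the first newcomer who beats him. Thereafter pass from phase \(s\) to phase \(t\) with probability \(N_{st}\), each time making the same kind of replacement, and end with the remaining probability.

The expected density \(H^*\) of the holders installed by these replacements satisfies \(H^*=\int_x^1(H^*N+\sigma)\dd y/y\). Thus \(H-H^*=\beta x^{-N}\) for a constant row \(\beta\), and letting \(x\to1\) gives \(\beta=0\). Aborting unless the last phase is \(t\), we obtain a positive multiple of \(H_t\).
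\end{proof}

\section{Holonomic priors}\label{sec:hol}

A complex space of analytic functions on \((0,1)\), of finite dimension \(d\), will be called a \emph{solution space} if it is annihilated by a linear differential operator of order \(d\) with coefficients in \(\mathbb R(x)\). If a real function \(f\) lies in a solution space, then the solutions of the equation of least order satisfied by \(f\) form the smallest such space \(V(f)\). We call its elements the \emph{companions} of \(f\). They include all analytic continuations of \(f\).

We use the standard closure properties of linear differential equations \cite{vdPS}. Let a differential operator \(D\), a matrix \(M\) and a column \(q\) have real rational coefficients without poles in \((0,1)\). Then sums of solution spaces, and their images under \(D\), are solution spaces, whence
\begin{equation}\label{eq:V}
V(f+g)\subset V(f)+V(g),\qquad V(Df)\subset DV(f).
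\end{equation}
Moreover, \(\{\tilde hq:\tilde h'=\tilde hM\}\) is a solution space.

An \emph{expansion} at \(0\) is a finite sum of functions \(x^\rho\tau^ig(x)\), with \(\rho\in\mathbb C\), \(i\in\mathbb Z_{\ge0}\) and \(g\) analytic at \(0\). It is uniquely a series in the \emph{terms} \(x^\rho\tau^i\), and the numbers \(\rho\) which occur are its \emph{exponents}. Every notion introduced at \(0\) is transferred to \(1\) by the order reversal \(x\mapsto1-x\), which preserves \(\cC\).

Let \(\cF\) be the space of real functions which lie in a solution space and whose companions have expansions at both endpoints. In classical language, the minimal equation has only apparent singularities in \((0,1)\), and at worst regular singularities at \(0\) and \(1\).

For \(k\in\mathbb Z\) put
\[
E_k=\bigcup_{l=k}^\infty\{\rho\in\mathbb C:|\rho-l|<1\},
\]
and let \(\cE_k\) be the space of expansions with exponents in \(E_k\). It is preserved by \(\partial\) and by analytic factors, and \(x\cE_k=\cE_{k+1}\subset\cE_k\). Elements of \(\cE_{k+1}\) are \(o(x^k)\).

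\begin{definition}\label{def:type}
Let \(a>-1\) be real, \(j\ge0\) an integer, and \(n=\lceil a\rceil\). Let \(\cA(a,j)\) be the space of expansions in which every term \(x^\rho\tau^i\) satisfies at least one of the following conditions:
\begin{enumerate}[label=(\roman*)]
\item \(\rho\in E_{n+1}\), or else \(\rho\in\mathbb Z_{\ge0}\) and \(i=0\);
\item \(|n-\rho|<n-a\);
\item \(a<n\), the ratio \((n-\rho)/(n-a)\) is a root of unity, and \(i\le j\);
\item \(\rho=a=n\) and \(i\le j+1\).
\end{enumerate}
A function \(f\in\cF\) has \emph{type} \((a,j)\) at \(0\) if \(f(x)\sim c\,x^a\tau^j\) as \(x\to0\), with \(c>0\), and all companions of \(f\) lie in \(\cA(a,j)\).
\end{definition}

\begin{theorem}[Characterisation]\label{thm:main}
A probability density is a tournament prior if and only if it has a version \(f\in\cF\) which is positive on \((0,1)\) and has a type at each endpoint.
\end{theorem}

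For real \(\rho\), Definition~\ref{def:type} admits every term with \(\rho>a\). The theorem then takes a simpler form.

\begin{corollary}[Real exponents]\label{cor:real}
Let \(f\in\cF\) be a probability density, positive on \((0,1)\), whose companions have only real exponents. Then \(f\) is a tournament prior if and only if the following holds at \(0\), and likewise at \(1\). Writing \(f\sim c\,x^a\tau^j\), every companion differs from a polynomial by \(O(f)\) when \(a\notin\mathbb Z\), and by \(O(\tau f)\) when \(a\in\mathbb Z\).
\end{corollary}

We record three properties, each checked term by term from the definition.
\begin{enumerate}[label=(A\arabic*)]
\item \(\cA(a',j')\subset\cA(a,j)\subset\cE_0\) if \(a'>a\), or if \(a'=a\) and \(j'\le j\).
\item Analytic factors preserve \(\cA(a,j)\). Multiplication by \(x\) and integration from \(0\) map \(\cA(a,j)\) into \(\cA(a+1,j)\), and differentiation maps \(\cA(a+1,j)\) into \(\cA(a,j)\).
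\item Apart from the terms \(x^a\tau^i\) and the nonnegative integer powers of \(x\), every term admitted in \(\cA(a,j)\) has \(\operatorname{Re}\rho>a\).
\end{enumerate}

\section{Constraints at the endpoints}\label{sec:nec}

Fix a tournament with prior \(f=hq\). Let \(\tilde h\) denote an arbitrary complex solution of \eqref{eq:ode}, and put \(N=W(0)\). Near \(0\) the system reads
\begin{equation}\label{eq:local}
\partial\tilde h=\tilde hN+x\,\tilde hM(x),
\end{equation}
with \(M\) analytic. By the theory of singular points of the first kind (\cite{CL}, Chapter~4), the entries of \(\tilde h\) have expansions with exponents in \(-\operatorname{spec}N+\mathbb Z_{\ge0}\). By Proposition~\ref{prop:finite} they lie in \(\cE_0\). The same holds at \(1\). Every companion of \(f\) has the form \(\tilde hq\), so \(f\in\cF\). It remains to find a type at \(0\).

We need Berstel's theorem on positive rational sequences (\cite{BR}, Chapter~8), in the following form. Let \(c_k=\beta N^k\gamma\), not all zero, with nonnegative \(\beta,N,\gamma\), and write
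\[
\sum_{k\ge0}c_k\frac{\tau^k}{k!}=\sum_\lambda p_\lambda(\tau)e^{\lambda\tau}
\]
with nonzero polynomials \(p_\lambda\). Then the largest modulus \(\lambda_0\) of the numbers \(\lambda\) is itself one of them. Each \(\lambda\) of that modulus is \(\lambda_0\) times a root of unity and has \(\deg p_\lambda\le\deg p_{\lambda_0}\). Recall also that, for \(\mu>0\), the bound \(c_k=O(k^j\mu^k)\) holds exactly when every \(\lambda\) has either \(|\lambda|<\mu\), or \(|\lambda|=\mu\) and \(\deg p_\lambda\le j\).

Let \(S^*\) be the set of states \(t\) such that \(\alpha_t>0\) or the \(t\)th column of \(W\) is not identically zero.

\begin{lemma}\label{lem:entry}
For each \(t\in S^*\) there are \(a\in(-1,0]\), \(j\ge0\) and \(c>0\) such that \(h_t\sim c\,x^a\tau^j\), and \(\tilde h_t\in\cA(a,j)\) for every solution \(\tilde h\).
\end{lemma}

\begin{proof}
Let \(\tilde\varphi(\tau)\) be the sum of the finitely many terms of \(\tilde h\) with exponents outside \(E_1\), and let \(\varphi\) be the corresponding real row for \(h\). The last summand in \eqref{eq:local} lies in \(\cE_1\). Hence \(\partial\tilde\varphi=\tilde\varphi N\), so that \(\tilde\varphi(\tau)=\tilde\varphi(0)e^{\tau N}\).

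By \eqref{eq:int}, \(h_s\in\cE_1\) for \(s\notin S^*\), while \(h_s\) is bounded away from zero near \(x=0\) for \(s\in S^*\). Since \(h-\varphi\to0\), for large \(\tau_0\) the row \(\beta=\varphi(\tau_0)\) is nonnegative with support \(S^*\). Apply Berstel's theorem to \(c_k=(\beta N^k)_t\), whose exponential generating function is \(\varphi_t(\tau_0+\tau)\). With \(j=\deg p_{\lambda_0}\) and \(a=-\lambda_0\), it gives \(h_t\sim c\,x^a\tau^j\), and \(c>0\) because \(h_t>0\).

The columns of \(N\) outside \(S^*\) vanish, so every row of \(N\) is bounded by \(C\beta\). Consequently
\[
0\le(N^{k+1})_{st}\le Cc_k\qquad\text{for all }s\in S,\ k\ge0.
\]
If \(\lambda_0>0\), then \((N^k)_{st}=O(k^j\lambda_0^k)\), and Berstel's theorem for this sequence shows that the terms of \((e^{\tau N})_{st}\) satisfy (ii) or (iii). If \(\lambda_0=0\), then \(c_k=0\) for \(k>j\), and \((e^{\tau N})_{st}\) is a polynomial in \(\tau\) of degree at most \(j+1\), as allowed by (iv). In both cases \(\tilde h_t\in\tilde\varphi_t+\cE_1\subset\cA(a,j)\).
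\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
For a row \(g\) of elements of \(\cE_0\), put \((Jg)_t=0\) for \(t\in S^*\), and
\[
(Jg)_t=\int_0^x(gL)_t(y)\frac{{\rm d}y}{1-y}\qquad\text{for }t\notin S^*.
\]
Let \(\tilde h^*\) be \(\tilde h\) with the entries outside \(S^*\) replaced by zeros. By \eqref{eq:ode}, \(\tilde h=\tilde h^*+\tilde\gamma+J\tilde h\) with a constant row \(\tilde\gamma\), and by \eqref{eq:int} this row vanishes for \(\tilde h=h\). Iterating \(\ell\) times gives
\begin{equation}\label{eq:iter}
\tilde hq=\sum_{k<\ell}(J^k\tilde h^*)q+\sum_{k<\ell}(J^k\tilde\gamma)q+(J^\ell\tilde h)q.
\end{equation}
The second sum is analytic at \(0\), and the last term lies in \(\cE_\ell\).

The first sum splits over paths of states which start in \(S^*\), continue outside \(S^*\) along nonzero entries of \(L\), and end in a state where \(q\) is nonzero. Such paths exist: take any route from the support of \(\alpha\) to a stopping state, and keep the part from its last visit to \(S^*\). The contribution of a path is obtained from some \(\tilde h_t\), \(t\in S^*\), by integrations from \(0\) and multiplications by functions analytic at \(0\) and positive on \((0,1)\). By Lemma~\ref{lem:entry} and (A2), the path has a pair \((a',j')\) such that its contribution lies in \(\cA(a',j')\) for every \(\tilde h\), and is asymptotic to a positive multiple of \(x^{a'}\tau^{j'}\) for \(\tilde h=h\).

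Take \(\ell\) so large that some path in \eqref{eq:iter} has \(\lceil a'\rceil<\ell\). Among the pairs present, let \((a,j)\) have the least \(a\) and, subject to that, the greatest \(j\). By (A1), all of \eqref{eq:iter} lies in \(\cA(a,j)\). For \(\tilde h=h\), the leading coefficients in the first sum are positive, the second sum vanishes, and the last term is \(o(x^{\lceil a\rceil})\). Thus \(f\) has type \((a,j)\) at \(0\). Order reversal gives a type at \(1\).
\end{proof}

\section{Signed mixtures}\label{sec:signed}

The companions of an element of \(\cC\) lie in \(\cE_0\) at both endpoints. We now show that this property describes the linear span of \(\cC\). The first step is to put the differential equation in a form with small coefficients. We write \(\|\cdot\|\) for the Euclidean operator norm.

\begin{lemma}\label{lem:gauge}
Let \(r\in\cF\) be nonzero, with companions in \(\cE_0\) at both endpoints. Then there are a real row \(Y\) of analytic functions on \((0,1)\), and a square matrix \(K\) and a column \(v\) with entries in \(\cO\), such that
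\begin{equation}\label{eq:small}
r=Yv,\qquad x(1-x)Y'=YK,\qquad \|K(x)\|<\max(x,1-x)\ \text{ on }[0,1].
\end{equation}
If the companions are analytic on \([0,1]\), one can have \(K=x(1-x)M\), where the entries of \(M\) lie in \(\cO\) and are uniformly as small as desired.
\end{lemma}

\begin{proof}
\emph{Local exponents.} Let the column \(y\) be a real basis of \(V(r)\), of length \(d\), with first entry \(r\). Continuation around \(0\) multiplies \(y\) by a constant matrix, whose eigenvalues have the form \(e^{2\pi{\rm i}\rho}\) with \(\rho\in E_0\). A class modulo \(\mathbb Z\) which meets \(E_0\) does so in a set \(\rho+\mathbb Z_{\ge0}\), where \(\rho\) is its only point in \(E_0\setminus E_1\). The matrix is therefore \(e^{2\pi{\rm i}\Lambda_0}\) for a unique \(\Lambda_0\) with spectrum in \(E_0\setminus E_1\), a subset of the open unit disc.

The column \(x^{-\Lambda_0}y\) is single-valued, hence meromorphic at \(0\). The component of \(y\) in the generalised eigenspace of an eigenvalue \(\rho\) has exponents in \((\rho+\mathbb Z)\cap E_0=\rho+\mathbb Z_{\ge0}\), so this column is in fact analytic. Complex conjugation shows that \(x^{-\overline{\Lambda}_0}y\) is analytic too. As \(E_0\setminus E_1\) is symmetric about the real axis, uniqueness implies that \(\Lambda_0\) is real. Define \(\Lambda_1\) in the same way at \(1\).

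\emph{Removal of apparent singularities.} This step is the classical construction of a logarithmic lattice \cite{Deligne}. Start with \(\Phi=x^d(1-x)^d(y,y',\dots,y^{(d-1)})\). Call \(x^{-\Lambda_0}\Phi\) the local matrix at \(0\), \((1-x)^{-\Lambda_1}\Phi\) the local matrix at \(1\), and \(\Phi\) itself the local matrix at an interior point. These are real analytic, and their determinants have finitely many zeros on \([0,1]\).

If the local matrix at \(c\) is singular, multiply \(\Phi\) on the right by a real invertible constant matrix so that the first column of the local matrix vanishes at \(c\). Then divide that column by \(x-c\). The total multiplicity of the zeros drops by one. After finitely many steps all local matrices are invertible. Throughout, \(\Phi^{-1}\Phi'\) and \(\Phi^{-1}y\) remain rational.

\emph{A smooth model.} For \(i=0,1\) let \(Q_i=\bigl(\sum_{k\ge0}(\Lambda_i^\top)^k\Lambda_i^k\bigr)^{-1/2}\). These matrices are positive definite, and \(\gamma:=\max_i\|Q_i^{-1}\Lambda_iQ_i\|<1\). Put \(u=\log(x/(1-x))\), so that \({\rm d}/{\rm d}u=x(1-x)\,{\rm d}/{\rm d}x\). For \(U\) large, \(\max(x,1-x)>\gamma\) when \(|u|\ge U\). For \(U\) large there is also a smooth path \(Q(u)\) of positive definite matrices, equal to \(Q_0\) for \(u\le-U\) and to \(Q_1\) for \(u\ge U\), with \(\|Q^{-1}{\rm d}Q/{\rm d}u\|<\frac12\).

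Let \(\kappa\) be smooth and zero on \((-\infty,U]\), with \(0\le\kappa'\le1\) and \(\kappa'=1\) eventually. Set
\[
\Psi=e^{-\kappa(-u)\Lambda_0}\,e^{-\kappa(u)\Lambda_1}\,Q(u),\qquad K_*=\Psi^{-1}\frac{{\rm d}\Psi}{{\rm d}u}.
\]
Then \(K_*\) is constant near each endpoint. Its norm is at most \(\gamma\) for \(|u|\ge U\) and less than \(\frac12\) otherwise, so it obeys the strict bound in \eqref{eq:small}. Near \(0\), \(\Psi\) is \(x^{\Lambda_0}\) times an invertible analytic matrix, and similarly near \(1\). Hence \(\Phi^{-1}\Psi\) is smooth and invertible on \([0,1]\).

\emph{Approximation.} Choose a polynomial matrix \(P\) close to \(\Phi^{-1}\Psi\) in \(C^1[0,1]\). Then \(\Phi P=\Psi Z\), with \(Z\) close to \(I\) in \(C^1[0,1]\). The matrix
\[
K=x(1-x)(\Phi P)^{-1}(\Phi P)'=Z^{-1}K_*Z+x(1-x)Z^{-1}Z'
\]
is rational and uniformly close to \(K_*\). The column \(v=(\Phi P)^{-1}y\) is rational and bounded. The first row \(Y\) of \(\Phi P\) now satisfies \eqref{eq:small}. In the analytic case \(\Lambda_0=\Lambda_1=0\), and we take \(\Psi=I\) and \(M=Z^{-1}Z'\).
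\end{proof}

\begin{proposition}\label{prop:signed}
If the companions of \(r\in\cF\) lie in \(\cE_0\) at both endpoints, then \(r\) is a difference of two elements of \(\cC\).
\end{proposition}

\begin{proof}
Assume \(r\ne0\), take \(Y,K,v\) from Lemma~\ref{lem:gauge}, and let \(\vartheta<1\) be the maximum of \(\|K(x)\|/\max(x,1-x)\). Choose a finite centrally symmetric set of unit vectors whose convex hull contains a ball about the origin of radius greater than \(\vartheta\). Let \(\Xi\) be the matrix with these vectors as rows. Its rows add up to zero, and it has a left inverse \(\Xi^+\). We seek matrices \(W,L\) with strictly positive entries, and with the row sums of \(W+L\) less than one, such that on \([0,1]\)
\begin{equation}\label{eq:lift}
\bigl(xL-(1-x)W\bigr)\,\Xi=\Xi K.
\end{equation}

For a fixed \(x\ge\frac12\), the rows of \(\Xi K/x\) have norm at most \(\vartheta\). So \eqref{eq:lift} has a solution with \(W=0\) and with \(L\) nonnegative, of row sums less than one. Adding a small positive constant to all entries of both matrices preserves \eqref{eq:lift}. The case \(x\le\frac12\) is symmetric.

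Any pair \((W,L)\) is corrected to a solution of \eqref{eq:lift} on replacing it by \((W-\Delta,L+\Delta)\), where
\[
\Delta=\bigl(\Xi K-(xL-(1-x)W)\,\Xi\bigr)\Xi^+.
\]
Correcting the constant pairs just found gives continuous solutions, satisfying the strict inequalities, in a neighbourhood of each point. A partition of unity joins them into such a solution on \([0,1]\). Approximating it by polynomials and correcting once more gives a solution with entries in \(\cO\), still satisfying the strict inequalities.

A chain of holders with these \(W,L\) has finite expected length. Let \(h^{(s)}\) be its row \(h\) when it starts in state \(s\). These rows are linearly independent, because \eqref{eq:int} recovers \(\alpha\) linearly from \(h\). They therefore span the solutions of \eqref{eq:ode}. By \eqref{eq:lift}, the map \(h\mapsto h\Xi\) takes these solutions to solutions of the system in \eqref{eq:small}. Evaluation at \(x=\frac12\) shows that it is onto. So \(r\) is a real linear combination of the functions \(h^{(s)}\Xi v\).

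Finally, \(\Xi v\) is a multiple of \(q^+-q^-\), where the columns \(q^\pm\) have entries in \(\cO\) and \(0<q^\pm<\one-(W+L)\one\) on \([0,1]\). By Lemma~\ref{lem:chain}, \(h^{(s)}q^\pm\in\cC\).
\end{proof}

\section{Construction of tournaments}\label{sec:suff}

In this section we work in the space \(\cF'\) of those \(f\in\cF\) whose companions lie in some \(\cE_k\), \(k\in\mathbb Z\), at both endpoints. It contains \(\cC\) and every function with a type at both endpoints. It is preserved by the operations in \eqref{eq:V}, which we use without further comment.

\subsection{From local to global}

Call \(g\in\cF'\) \emph{plain} at \(0\) if each companion is a constant plus an element of \(\cE_1\), and \(g(0+)>0\). Call \(f\in\cF'\) \emph{matched} at \(0\) if \(x^{-n}(f-F)\) is plain at \(0\) for some \(F\in\cC\) and some integer \(n\ge0\). A plain function is matched, with \(F=0\).

\begin{lemma}\label{lem:plain}
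If \(g\) is positive on \((0,1)\) and plain at both endpoints, then \(g\in\cC\).
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:signed}, \(g'=g_1-g_2\) with \(g_1,g_2\in\cC\). By Lemma~\ref{lem:ops}(c), each \(g_i\) is a polynomial plus some \(r_i\in\cC\) with \(\int_0^1r_i<\frac12\inf g\). Then
\[
g(x)=P(x)+\int_0^xr_1+\int_x^1r_2,
\]
where \(P\) is a polynomial, necessarily positive on \([0,1]\). All three summands lie in \(\cC\), by Lemma~\ref{lem:ops}(a) and (b).
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
If \(f\) is positive on \((0,1)\) and matched at both endpoints, then \(f\in\cC\).
\end{lemma}

\begin{proof}
Let \((F_0,n)\) and \((F_1,m)\) match \(f\) at \(0\) and at \(1\). For an integer \(\ell>\max(n,m)\) put
\[
\chi_0=(1-x^{n+1})^\ell,\qquad\chi_1=\bigl(1-(1-x)^{m+1}\bigr)^\ell,\qquad g=\frac{f-\chi_0F_0-\chi_1F_1}{x^n(1-x)^m}.
\]
The numerator differs from \(f-F_0\) by \((1-\chi_0)F_0-\chi_1F_1\), whose companions lie in \(\cE_{n+1}\) at \(0\). So \(g\) is plain at \(0\), and likewise at \(1\).

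Choose \(\delta<1/(m+1)\) and \(c,C>0\) such that \(f-F_0\ge cx^n\) and \(F_1\le C/x\) on \((0,\delta]\). Since \(\chi_0\le1\) and \(\chi_1\le((m+1)x)^\ell\), the numerator is positive on \((0,\delta]\) for all large \(\ell\). The same holds on a fixed neighbourhood of \(1\). Between these neighbourhoods, \(\chi_0\) and \(\chi_1\) tend to zero uniformly. Thus \(g>0\) for large \(\ell\), and \(g\in\cC\) by Lemma~\ref{lem:plain}. Hence \(f=\chi_0F_0+\chi_1F_1+x^n(1-x)^mg\in\cC\).
\end{proof}

\subsection{An invariant cone}

The next lemma accounts for the roots of unity in Definition~\ref{def:type}. It is a variant of the constructions behind the positive realisation theorems of Soittola \cite{Soittola} and O'Cinneide \cite{OC}. We need a form which applies to all companions at once.

\begin{lemma}\label{lem:cone}
Let a real polynomial \(p\) have a root \(\lambda\in(0,1)\) of multiplicity \(j+1\). Suppose that every other root either has modulus less than \(\lambda\), or is \(\lambda\) times a root of unity and has multiplicity at most \(j+1\). Then there are real polynomials \(u_1=1,u_2,\dots,u_d\) and a nonnegative matrix \(N\) such that
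\begin{enumerate}[label=(\alph*)]
\item \(zu_t(z)\equiv\sum_su_s(z)N_{st}\) modulo \(p\);
\item the Taylor series of each \(u_t\) at \(\lambda\) begins with \(c(z-\lambda)^i\), for some \(c>0\) and \(i\le j\);
\item \(N\) has no zero column, and its spectral radius is less than one.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the algebra \(\mathbb R[z]/(p)\) as \(\mathfrak A_1\oplus\mathfrak A_2\), according to the roots of modulus \(\lambda\) and the smaller roots. Let \(e\) be the unit of \(\mathfrak A_1\). If \(\mathfrak A_2\ne0\), choose a basis \((b_k)\) of it containing \(1-e\). Put \(w=(z/\lambda)^\nu\), where \(\nu\) is a common multiple of the orders of the roots of unity. Then \((w-1)^{j+1}e=0\). Take \(\nu\) so large that multiplication by \(w\) does not increase the \(\ell^1\) norm on \(\mathfrak A_2\) defined by the basis.

Consider the cone generated by
\[
(w-1)^ie\quad(0\le i\le j)\qquad\text{and}\qquad e\pm b_k.
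\]
It is invariant under multiplication by \(w\). Indeed, \(w(w-1)^ie=(w-1)^ie+(w-1)^{i+1}e\) and \(w(e\pm b_k)=(w-1)e+(e\pm wb_k)\), where the last bracket is a convex combination of the elements \(e\pm b_l\).

Let the \(u_t\) represent the products of these generators with \(1,z,\dots,z^{\nu-1}\). They include \(1\) and generate a cone invariant under multiplication by \(z\), which gives (a). Modulo \((z-\lambda)^{j+1}\) we have \(e\equiv1\) and \(b_k\equiv0\), while \(w-1\) has a simple zero at \(\lambda\) with positive derivative. This gives (b).

By (b), \(zu_t\not\equiv0\), so no column of \(N\) vanishes. For small \(\varepsilon>0\), the functional \(\mu(u)=\sum_{i\le j}\varepsilon^iu^{(i)}(\lambda)\) on the algebra is positive at every \(u_t\). Since \(\sum_s\mu(u_s)(N^k)_{st}=\mu(z^ku_t)\to0\), we get \(N^k\to0\).
\end{proof}

\subsection{Matching an endpoint}

\begin{proposition}\label{prop:match}
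If \(f\in\cF'\) has a type at \(0\), then \(f\) is matched at \(0\).
\end{proposition}

\begin{proof}
For \(g\in\cF'\) we use the modification
\[
g^\sharp=(1-x^m)^mg+Cx^m,\qquad C>0.
\]
Given \(k\ge1\), we choose the integer \(m\ge k\) so large that the companions of \(g^\sharp-g\) lie in \(\cE_k\) at \(0\), and those of \(g^\sharp-Cx^m\) lie in \(\cE_k\) at \(1\). The constant \(C\) is chosen afterwards.

\emph{Step 1: reduction to \(a\le0\).} Let \(f\) have type \((a,j)\) with \(n=\lceil a\rceil\ge1\), and suppose the proposition is known for type \((a-n,j)\). For small \(\varepsilon>0\), the function \(g=f-\varepsilon x^n\) has type \((a,j)\). So does \(F=g^\sharp\), formed with \(k=n+1\).

Since \(a(a-1)\cdots(a-n+1)>0\), properties (A2) and (A3) show that \(F^{(n)}\) has type \((a-n,j)\) at \(0\). It is plain at \(1\), and for large \(C\) it is positive on \((0,1)\). By Lemma~\ref{lem:glue}, \(F^{(n)}\in\cC\). As \(a>n-1\), the functions \(F,\dots,F^{(n-1)}\) vanish at \(0\), so \(F\in\cC\) by Lemma~\ref{lem:ops}(b). Finally, \(x^{-n}(f-F)=\varepsilon+x^{-n}(g-g^\sharp)\) is plain at \(0\).

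\emph{Step 2: a construction for the remaining cases.} Let \(N\) be a nonnegative matrix of spectral radius less than one. Let \(g\) be a row of functions in \(\cF'\) which are positive near \(0\) and have companions in \(\cE_0\) at \(0\). Form \(G=g^\sharp\) entrywise, with \(k=2\) and with \(C\) so large that \(G>0\) on \((0,1]\). For an integer \(\ell\ge1\) put \(H=(1-x)^\ell G\). Then
\begin{equation}\label{eq:b}
\partial H-HN=(1-x)^{\ell-1}b,\qquad b=(1-x)(\partial G-GN)+\ell xG.
\end{equation}
At \(0\), the entries of \(g-H\) and of \(b-(\partial g-gN)\) have companions in \(\cE_1\). At \(1\), the entries of \(b\) are plain.

If \(\partial G-GN\) is positive near \(0\), then \(b>0\) on \((0,1)\) for large \(\ell\). If, in addition, the entries of \(b\) are matched at \(0\), then they belong to \(\cC\) by Lemma~\ref{lem:glue}. So do the entries of \(H\), by Lemma~\ref{lem:ops}(a) and (d). We verify these two conditions in each of the following cases.

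\emph{Step 3: \(-1<a<0\).} Let \(p(z)=\prod_\rho(z+\rho)^{m_\rho}\). Here \(\rho\) runs over the finitely many exponents outside \(E_1\) of the companions of \(f\), and \(m_\rho-1\) is the highest power of \(\tau\) occurring with \(x^\rho\). This polynomial is real, and the companions of \(p(\partial)f\) lie in \(\cE_1\). By Definition~\ref{def:type}, Lemma~\ref{lem:cone} applies with \(\lambda=-a\). Take its matrix \(N\) and put
\[
g_t=u_t(\partial)f-1.
\]
By part (b) of that lemma and (A3), \(g_t\) is asymptotic to a positive multiple of \(x^a\tau^{j-i}\), so it is positive near \(0\). By part (a), \((\partial g-gN)_t\) is the positive constant \(\sum_sN_{st}\) plus a polynomial in \(\partial\) applied to \(p(\partial)f\). It is therefore plain at \(0\), and so are the entries of \(\partial G-GN\) and of \(b\). Step~2 gives \(H_1\in\cC\), and \(f-H_1=1+(g_1-H_1)\) is plain at \(0\). Together with Step~1, this settles all non-integer \(a\).

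\emph{Step 4: type \((0,0)\).} The companions of \(f\) lie in \(\mathbb C+\mathbb C\tau+\cE_1\), and \(f\) itself lies in \(\mathbb C+\cE_1\). Hence the finite-dimensional space
\[
V'=\partial V(f)+x\,\partial V(f)+xV(f)+\mathbb Cx
\]
is contained in \(\mathbb C+\cE_1\). Its exponents in \(E_1\setminus E_2\) are finite in number and satisfy \(|\rho-1|<1\). Choose \(\delta\in(0,1)\) such that they all satisfy \(|\rho-1|<1-\delta\). Then \(V'\subset\cA(\delta,0)\), and the elements of \(V'\cap\cE_1\) are \(o(x^\delta)\).

Apply Step~2 with the \(1\times1\) matrix \(N=0\) and \(g=f-\varepsilon-x^\delta\), where \(0<\varepsilon<f(0+)\). Up to functions with companions in \(\cE_2\),
\[
\partial G=\delta x^\delta+\partial f,\qquad b=\delta x^\delta+(1-x)\partial f+\ell x(f-\varepsilon).
\]
Both have type \((\delta,0)\), for every \(\ell\). So \(\partial G>0\) near \(0\), and \(b\) is matched at \(0\) by the non-integer case. Thus \(H\in\cC\), and \(f-H=\varepsilon+x^\delta+(g-H)\) is plain at \(0\).

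\emph{Step 5: type \((0,j)\) with \(j\ge1\).} Apply Step~2 with \(N=0\) and \(g=f-1\). Both \(\partial G\) and \(b\) have type \((0,j-1)\). By induction on \(j\) we get \(H\in\cC\), and \(f-H=1+(g-H)\) is plain at \(0\). Step~1 now settles all integer \(a\).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:match} and order reversal, \(f\) is matched at both endpoints. Lemma~\ref{lem:glue} gives \(f\in\cC\), and \(f\) has integral one.
\end{proof}

\section{The number of players}\label{sec:time}

Let \(\cF_{\rm an}\) consist of the functions in \(\cF\) whose companions extend analytically to \([0,1]\).

\begin{theorem}[Dichotomy of tails]\label{thm:time}
A probability density \(f\) is the prior of a tournament in which \(\mathbb P[T>k]\) decays at least exponentially if and only if \(f\in\cF_{\rm an}\) and \(f>0\) on \((0,1)\). If the prior of a tournament is not in \(\cF_{\rm an}\), then \(\mathbb P[T>k]\ge k^{-\gamma}\) for some \(\gamma\) and all large \(k\).
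\end{theorem}

\begin{proof}
If \(W(0)=0\) and \(L(1)=0\), then \eqref{eq:ode} has no singularity on \([0,1]\), and the prior lies in \(\cF_{\rm an}\). Otherwise we may suppose, by symmetry, that \(\sum_tW_{st}(x)\ge2c\) for \(x\le c\), for some state \(s\) and some \(c>0\). A holder installed in state \(s\) with mark \(x\le c/k\) is beaten by one of the next \(k\) newcomers with probability at most \(c\). So with probability at least \(c\) he plays more than \(k\) games. By \eqref{eq:lower}, \(\mathbb P[T>k]\ge c'k^{-m-1}\). This proves the second assertion, and necessity in the first.

For sufficiency, let \(\cC_{\exp}\subset\cF_{\rm an}\) be the cone generated by the tournaments with exponential tails. Restarting after abortion preserves such tails, and the number of blocks in Lemma~\ref{lem:chain} has a uniformly geometric tail. Hence parts (a)--(c) of Lemma~\ref{lem:ops} hold for \(\cC_{\exp}\).

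Next let \(r\in\cF_{\rm an}\) be nonzero. Lemma~\ref{lem:gauge} gives \(r=Yv\) and \(Y'=YM\), where \(M\) is \(d\times d\) with entries of modulus less than \(1/(4d)\). Let the rows of \(\Xi\) be the \(2d\) signed coordinate vectors. Let \(L^\circ\) be obtained by adding \(1/(4d)\) to every entry of \(\frac12\Xi M\Xi^\top\). Then \(L^\circ\) is positive, its row sums equal \(\frac12\), and \(L^\circ\Xi=\Xi M\). Thus \(W=0\) and \(L=(1-x)L^\circ\) solve \eqref{eq:lift}.

This chain can be run without waiting for a loser. The referee chooses \(t\) with probability \(L^\circ_{st}(x)\), plays one game, installs the newcomer if he loses, and aborts otherwise. With stopping probabilities \(q^\pm<\frac12\), the number of games has an exponential tail. The rest of the proof of Proposition~\ref{prop:signed} gives \(r\in\cC_{\exp}-\cC_{\exp}\).

Lemmas~\ref{lem:plain} and~\ref{lem:glue} now hold with \(\cF_{\rm an},\cC_{\exp}\) in place of \(\cF',\cC\). In the latter lemma \(g\in\cF_{\rm an}\), because its companions are meromorphic and bounded at the endpoints. Finally, let \(f\in\cF_{\rm an}\) be positive on \((0,1)\), with a zero of order \(n\ge0\) at \(0\). If \(n=0\), it is plain there. If \(n\ge1\), Step~1 of Proposition~\ref{prop:match} matches it by an element of \(\cC_{\exp}\), since \(F^{(n)}\in\cF_{\rm an}\) is then plain at both endpoints. The same holds at \(1\), and gluing gives \(f\in\cC_{\exp}\).
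\end{proof}

The theorem covers every density, positive on \((0,1)\), which solves a linear equation with real polynomial coefficients whose leading coefficient has no zero in \([0,1]\). All normal and exponential laws truncated to \([0,1]\) are of this kind.

\section{Examples}\label{sec:ex}

Normalising constants are omitted in this section.

\begin{example}[Beta and Topp--Leone priors]
Let a density \(f\) be positive on \((0,1)\), with \(x(1-x)f'/f\in\cO\). Its companions are its multiples, so Corollary~\ref{cor:real} shows that it is a tournament prior. This covers all Beta priors, including that of Jeffreys. It also covers the tilted Topp--Leone family of \cite{Gnedin},
\[
x^{\nu+a-1}(1-x)^{b+1}(2-x)^{\nu-1},\qquad \nu>0,\ a>-\nu,\ b>-2.
\]
An exponential tail is possible exactly when the exponents of \(x\) and \(1-x\) are integers. The exponent of \(2-x\) plays no role.
\end{example}

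\begin{example}[Obstruction by a companion]
The functions \(x^{-1/2}\cos x\) and \(x^{-1/2}\sin x\) are companions of each other. By Corollary~\ref{cor:real}, the first is a tournament prior and the second is not. Likewise \(\sin x\) is a tournament prior and \(x^{1/2}\sin x\) is not. So the class is not closed under Beta tilting with positive real exponents, although by Lemma~\ref{lem:ops}(a) it is closed under Bayesian updating.

An obstruction may also lie in the interior. The density \(1/(\sqrt3+\sqrt{2+2x})\) is algebraic, analytic and positive on \([0,1]\). Its continuation around \(x=-1\) has a pole at \(x=\frac12\), so no tournament produces it.
\end{example}

\begin{example}[Oscillating densities]
For real \(\omega\), the density \(2+x\cos(\omega\log x)\) has the exponents \(0\) and \(1\pm{\rm i}\omega\) at \(0\). Its only possible type is \((0,0)\), so it is a tournament prior if and only if \(|\omega|<1\). For \(0<\lambda<1\) and \(0<\theta\le\pi/2\), the density
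\[
2x^{-\lambda}+x^{-\lambda\cos\theta}\cos(\lambda\sin\theta\,\log x)
\]
has the exponents \(-\lambda\) and \(-\lambda e^{\pm{\rm i}\theta}\). By condition (iii), it is a tournament prior if and only if \(\theta/\pi\) is rational.
\end{example}

\section{Generalisations}\label{sec:gen}

The differential equation comes from retaining a single player, and not merely from the finiteness of memory.

\begin{proposition}
A finite-state referee who may retain two players, and compare a newcomer with both, can produce a density which satisfies no nontrivial linear differential equation with polynomial coefficients.
\end{proposition}

\begin{proof}
Let each holder be declared the benchmark with probability \(\frac12\). Otherwise replace him by the weakest of the next \(k\) newcomers who beat him, where \(k\ge1\) has probability \(2^{-k}\). This needs one further retained player and a fair coin tossed after each win. The mark is multiplied by a variable with moments \(\psi(s)=\sum_{k\ge1}2^{-k}k/(k+s)\), so
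\[
\mathbb EX^s=\frac1{(1+s)(2-\psi(s))}.
\]
On each interval \((-k-1,-k)\), \(k\ge1\), the function \(\psi\) runs from \(+\infty\) to \(-\infty\). The meromorphic continuation of \(\mathbb EX^s\) therefore has a pole in each of them. For real non-integer \(s\), dominated convergence gives \(\psi(s-k)\to0\) as \(k\to\infty\). Hence these poles lie in infinitely many classes modulo \(\mathbb Z\).

Suppose the density were annihilated on \((0,1)\) by a nonzero operator with polynomial coefficients. After multiplication by a power of \(x(1-x)\), the operator would annihilate the law of \(X\) as a distribution on \(\mathbb R\). Testing against \(x_+^s\), with \(\operatorname{Re}s\) large, would give a nontrivial linear recurrence for \(\mathbb EX^s\) with coefficients polynomial in \(s\). A solution holomorphic in a right half-plane has poles in only finitely many classes modulo \(\mathbb Z\), a contradiction.
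\end{proof}

\begin{remark}
Our construction uses arbitrary real probabilities and gives no bound on the number of states. We have not determined which priors remain attainable when the referee is deterministic, the case corresponding to the pure choice operators of \cite{Gnedin}.
\end{remark}

\end{document}
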